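# Parallel-Machine Scheduling of Equal-Length Jobs with Earliness and Tardiness Penalties: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the scheduling of equal-length jobs on identical parallel machines, with the job length and the number of machines part of the input. Each job pays a penalty taken from a fixed family of piecewise linear functions that tend to infinity in both directions. Infinite values model release dates and deadlines. We determine the complexity of this problem for every family of convex penalties and for every family of everywhere finite penalties. If no two penalty curves can be translated so as to cross three times, which we call the *Double-Crossing Condition*, then the time-indexed LP-relaxation has an integral optimal solution and there is a combinatorial polynomial-time algorithm. Otherwise the problem is strongly NP-hard. In particular, for positive linear earliness and tardiness weights, the Dominance Condition of Verma and Dessouky is the exact boundary of tractability on parallel machines, unless P = NP.

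**Keywords:** Parallel-machine scheduling, earliness and tardiness penalties, equal-length jobs, linear programming, computational complexity.

## 1 Introduction

In just-in-time production a job is penalized for finishing on either side of its due date [Baker and Scudder (1990)]. With arbitrary processing times the resulting problem is NP-hard even on one machine with unit weights [Garey et al. (1988)], so equal-length jobs are a natural place to look for exact algorithms. If all dates are multiples of the job length, one obtains an assignment problem. With other dates the time slots must be chosen together with the assignment, and the complexity depends on the penalties.

Verma and Dessouky (1998) proved that the time-indexed LP-relaxation of the single-machine problem has an integral optimum under their *Dominance Condition*: the earliness weights $\alpha_i$ and the tardiness weights $\beta_i$ are ordered in the same way. They showed by example that integrality can fail otherwise, and asked for the complexity of the non-dominant case and for a combinatorial algorithm. Honorato-Droguett et al. (2025) give such algorithms for two special cases with symmetric weights.

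The same relaxation has since been analyzed one objective at a time. On parallel machines with release dates, Brucker and Kravchenko (2008) used it for total weighted completion time and for total tardiness, both without deadlines. Kravchenko and Werner (2009) treated nondecreasing costs with monotone differences and a common deadline. Van den Akker et al. (2010) extended the argument of Verma and Dessouky to special cases of weighted tardiness, also on parallel machines. On the negative side, Heeger and Molter (2025) proved that minimizing the number of tardy jobs with release dates is NP-hard. Kravchenko and Werner (2011) survey the area. In this paper we give one criterion that separates the easy objectives from the hard ones within two broad classes.

A *penalty* is a function $f:\mathbb R\to\mathbb R\cup\{\infty\}$ with the following properties. Its *domain*, where it is finite, is a nonempty closed interval. On its domain it is continuous and piecewise linear, with finitely many pieces and rational data. Finally, $f(t)\to\infty$ as $|t|\to\infty$. The *breakpoints* of $f$ are the ends of its domain and the points where its slope changes. A *shift* of $f$ is a function $f(\cdot-d)$ with $d$ rational. Let $\mathcal F$ be a family of penalties.

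**Problem 1.1** Given are $m$ identical machines, available from time zero, and jobs $N=\{1,\dots,n\}$ of rational length $p>0$. For each job $i$, a shift $f_i$ of a member of $\mathcal F$ is listed by its pieces. Find a nonpreemptive schedule whose completion times $C_i$ minimize $\sum_{i\in N}f_i(C_i)$.

**Definition 1.1 Double-Crossing Condition**
Functions $f$ and $g$ *alternate* if there are points $t_1<t_2<t_3<t_4$ and a real number $c$ such that

$$f(t_k)<g(t_k)+c\quad(k=1,3),\qquad f(t_k)>g(t_k)+c\quad(k=2,4).$$

The family $\mathcal F$ meets the double-crossing condition if no two shifts of its members alternate.

Equivalently, $f-g-c$ never changes sign more than twice, where points at which both functions are infinite are ignored.

We prove that under this condition the LP-relaxation is exact and Problem 1.1 has a combinatorial polynomial-time algorithm. If the condition fails, and the members of $\mathcal F$ are all convex or all finite everywhere, we prove that Problem 1.1 is strongly NP-hard. The hardness proof lets $m$ grow, so it does not decide the non-dominant case on a single machine. The following consequences are verified in Section 5.

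**Linear Earliness and Tardiness:** For positive weights, the condition coincides with dominance. Any two job types that violate dominance, however slightly, make the problem strongly NP-hard.

**Release Dates and Deadlines:** Total tardiness and total weighted completion time meet the condition when jobs have release dates. Both become strongly NP-hard when individual deadlines are added.

**Due Windows and Squared Deviations:** Dominant weights remain tractable with due windows, provided heavier jobs do not have longer windows. The relaxation is also exact for $\sum w_i(C_i-d_i)^2$ on any given finite set of completion times.

Our exchange argument develops the nested solutions of Verma and Dessouky; a similar notion appears in partitioning problems [Boros and Hwang (1996)]. Choosing the slots before the jobs follows Brucker and Kravchenko (2008) and Dürr and Hurand (2011). Repeating a gadget until the machine offsets stay constant is an idea of Heeger and Molter (2025). The form of the result, that either a linear program is exact or the problem is hard, parallels the theorem of Thapper and Živný (2016) on valued constraints, which we do not use.

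## 2 Problem Formulation

Let $B$ consist of $p$ and all breakpoints of $f_1,\dots,f_n$. Define the set of *locations*

$$J:=\{b+kp \mid b\in B,\ k\in\mathbb Z,\ |k|<n\}\cap[p,\infty).$$

**Lemma 2.1** *If some schedule has finite cost, then there is an optimal schedule whose completion times belong to $J$.*

**Proof:** Fix the job sequence on each machine and, for each job, the piece of $f_i$ that contains $C_i$. What remains is a linear program. Its constraints are bounds on the $C_i$, taken from $B$, and inequalities $C_{i'}-C_i\ge p$ for consecutive jobs. If feasible, it has an optimal vertex. At a vertex, every maximal string of jobs without idle time contains a job at one of its bounds, since otherwise the string could move in both directions. So all completion times lie in $J$. There are finitely many such programs, and the lemma follows. ■

We use a variable $x_{i,j}$ for each $i\in N$ and $j\in J$ with $f_i(j)<\infty$. The *profile* of $x$ is the vector $y$ with $y(j)=\sum_i\sum_{j'\le j}x_{i,j'}$. Let $j^-$ be the last location not exceeding $j-p$, and put $y(j^-)=0$ if there is none.

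**Problem 2.1** Minimize $\sum_{i,j}f_i(j)x_{i,j}$ over binary $x$, subject to

$$\sum_j x_{i,j}=1\quad\text{for all } i\in N,\tag{2.1}$$

$$y(j)-y(j^-)\le m\quad\text{for all } j\in J.\tag{2.2}$$

Constraint (2.2) is clearly necessary. It is also sufficient, because the jobs can be sorted by completion time and given to the machines in rotation. The LP-relaxation replaces the binary requirement by $x\ge0$.

A *placement* is a binary solution of (2.1) alone. For $y\in\mathbb Z^J$, let $G(y)$ be the least cost of a placement with profile $y$, or $\infty$ if there is none. Evaluating $G$ is an assignment problem, and Problem 2.1 asks for the minimum of $G$ subject to (2.2).

## 3 Integrality Under Double Crossing

In the next lemma and theorem, $J$ may be any finite subset of $[p,\infty)$ and the $f_i:J\to\mathbb Q\cup\{\infty\}$ may be arbitrary. Vectors are rounded componentwise.

**Lemma 3.1** *If no two of the $f_i$ alternate on $J$, then for all $y,y'\in\mathbb Z^J$,*

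$$G\left(\left\lfloor \tfrac{y+y'}2\right\rfloor\right)+G\left(\left\lceil \tfrac{y+y'}2\right\rceil\right)\le G(y)+G(y').\tag{3.1}$$

**Proof:** Assume that the right side is finite, and take optimal placements for $y$ and $y'$. List their $2n$ completion times in nondecreasing order and call the entries *tokens*. A *pairing* gives two tokens to each job, and each job pays for both. The two placements define a pairing of cost $G(y)+G(y')$. Two jobs *interlace* if their four tokens belong to them alternately along the list. Among the cheapest pairings, choose one with the fewest interlacing pairs.

Suppose that $i$ and $i'$ interlace. Let their tokens have times $t_1\le t_2\le t_3\le t_4$, with the first and third belonging to $i$. Exchanging either token of $i$ with either token of $i'$ removes this interlacing.

Such an exchange does not increase the number of interlacings with a third job. The two tokens of that job split our four tokens into those between them and the rest. If one part is empty, the number is zero for every way of pairing the four. If one part has a single token, the number is always one. If both parts have two tokens, the present number is two, which is the maximum.

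Hence each of the four exchanges strictly increases the cost. With $h=f_i-f_{i'}$, this says that

$$\max\{h(t_1),h(t_3)\}<\min\{h(t_2),h(t_4)\},$$

also when some of these values are infinite. It follows that the four times are distinct and that $f_i$ and $f_{i'}$ alternate, a contradiction.

So no two jobs interlace. The tokens lying between the two tokens of a job are then paired among themselves. Thus each job has one token of odd rank and one of even rank. Exactly $y(j)+y'(j)$ tokens have time at most $j$. The odd tokens therefore form a placement with profile $\lceil (y+y')/2\rceil$, and the even tokens form one with profile $\lfloor (y+y')/2\rfloor$. ■

**Theorem 3.1** *Suppose that no two of the $f_i$ alternate on $J$. If the LP-relaxation of Problem 2.1 is feasible, then it has an integral optimal solution.*

**Proof:** Let $x$ be a rational optimal solution with cost $z$, profile $y$ and common denominator $K$. Form $K$ placements, sending job $i$ to location $j$ in exactly $Kx_{i,j}$ of them. Their profiles $y^0,\dots,y^{K-1}$ satisfy

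$$\sum_a y^a=Ky,\qquad \sum_a G(y^a)\le Kz.$$

Among the finitely many tuples of integer vectors with these two properties, choose one that minimizes $\sum_a\sum_j(y^a(j)-a/K)^2$.

Let $a<b$. For integers $u,v$ with a prescribed sum, the expression $(u-a/K)^2+(v-b/K)^2$ is uniquely minimized when $v-u\in\{0,1\}$. By Lemma 3.1 we may replace $y^a$ and $y^b$ by the floor and the ceiling of their average. Minimality thus gives $y^b-y^a\in\{0,1\}^J$ for all $a<b$. Since the vectors sum to $Ky$, we obtain $y^a(j)=\lfloor y(j)+a/K\rfloor$.

This rounding preserves (2.2), because $m$ is an integer. So every $y^a$ satisfies (2.2), and at least one has $G(y^a)\le z$. ■

The same lemma leads to an algorithm that solves no linear program. We use two known results.

**Lemma 3.2** (Fujishige and Murota (2000); Murota (2003), Chapter 7) *A function $G:\mathbb Z^J\to\mathbb R\cup\{\infty\}$ that satisfies (3.1) is submodular: $G(y\wedge y')+G(y\vee y')\le G(y)+G(y')$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum.*

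**Lemma 3.3** (Schrijver (2000)) *A submodular function on a family of sets closed under union and intersection can be minimized by a combinatorial strongly polynomial algorithm. The algorithm needs an evaluation oracle, the smallest member of the family, and the smallest member containing each element.*

**Theorem 3.2** *If $\mathcal F$ meets the double-crossing condition, then Problem 1.1 is solved by a combinatorial polynomial-time algorithm.*

**Proof:** The locations allowed for a job form an interval of $J$, which we may assume is nonempty. By Hall's theorem, $G(y)$ is finite exactly when $y$ is nonnegative and nondecreasing, ends at $n$, and provides enough slots in each interval of $J$ for the jobs confined to that interval. Like (2.2), these conditions are integer bounds on coordinates of $y$ and on differences of two coordinates.

Represent $y$ by the set $\{(j,k)\mid 1\le k\le y(j)\}\subseteq J\times\{1,\dots,n\}$. A constraint $y(j)-y(j')\le c$ says that a set containing $(j,k)$ contains $(j',k-c)$. This is vacuous if $k-c<1$ and excludes $(j,k)$ if $k-c>n$. The feasible profiles are thus described by implications, required elements and excluded elements. They form a family closed under union and intersection. Graph search decides whether this family is empty and finds the members needed in Lemma 3.3.

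By Lemmas 3.1 and 3.2, $G$ is submodular on this family, and each evaluation is an assignment problem. Lemmas 3.3 and 2.1 complete the proof. ■

## 4 Hardness Under Alternation

In this section $f$ and $g$ are alternating shifts of members of $\mathcal F$. In the *convex case* both are convex. In the *finite case* they are not both convex, but both are finite everywhere. After adding constants, $\min f=\min g=0$.

We reduce from Independent Set. The number $m$ of machines will be linear in the size of the graph. The construction uses a grid of width $\delta$, where $1/\delta$ is an integer polynomial in $m$. We fix it last, sufficiently large and divisible by all denominators that occur. Constants depend only on $f$ and $g$. We write $O^*(1)$ for a quantity bounded by a polynomial in $m$ that does not depend on $\delta$.

We first remove the sequencing aspect of the problem.

**Definition 4.1** A *site* is a set of one or two consecutive multiples of $\delta$. Given $m$ disjoint sites, a *configuration* selects one point from each. A *row* is a list of $m$ shifts of $f$ and $g$ whose breakpoints are multiples of $\delta$. Its cost at a configuration is the least cost of a one-to-one assignment of its functions to the selected points. A *block* is a list of rows, and its cost is the sum of their costs.

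All rows of the blocks below have finite cost at every configuration.

**Proposition 4.1** *Suppose that the number of rows of a block, its shifts and its sites are polynomially bounded in $m$. Then finding its least cost $\Psi^*$ over all configurations reduces to an instance of Problem 1.1 for $\{f,g\}$ with polynomially bounded numbers.*

**Proof:** All finite costs on the grid are multiples of $\nu=\delta/K$, where $K$ is a common denominator of the slopes. Let $W\ge\Psi^*$ be a polynomial upper bound. Choose integers $M_2>mW/\nu$ and $M_1>M_2W/\nu$.

Index the sites $S_1,\dots,S_m$ from left to right. The *opening row* consists of $m$ shifts of $f$, the $k$th having its leftmost minimizer at $\min S_k$. In the *closing row*, the $k$th shift has its rightmost minimizer at $\max S_k$. List $M_1$ opening rows, then $M_2$ copies of the block, then $M_1$ closing rows.

Choose an integer $p$ such that $(-p/2,p/2)$ contains all sites and every listed function exceeds $M_2W$ outside this interval. A polynomial $p$ suffices, because penalties grow at least linearly. For each function in the $r$th row, create a job whose penalty is that function shifted by $(r+1)p$. The *offset* of this job is its completion time minus $(r+1)p$.

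Let machine $k$ use offset $\min S_k$ in the opening rows, the $k$th point of an optimal configuration in the block rows, and $\max S_k$ in the closing rows. This schedule is feasible, so the optimal cost $Z$ is at most $M_2\Psi^*$.

Conversely, take an optimal schedule on the grid, which exists by Lemma 2.1. All its offsets lie in $(-p/2,p/2)$. The jobs of a row therefore overlap pairwise, and each machine processes one job of each row, in row order. Offsets cannot decrease along a machine. Hence the sorted vector of offsets is componentwise nondecreasing from row to row.

Since $M_1\nu>Z$, some opening row and some closing row have cost zero. In all rows between them, the $k$th smallest offset is therefore at least $\min S_k$ and at most $\max S_k$. So each block row uses a configuration, and the configuration changes at most $m$ times. At least $M_2-m$ copies of the block use a single configuration, which gives

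$$(M_2-m)\Psi^*\le Z\le M_2\Psi^*.$$

As $m\Psi^*<M_2\nu$, we have $\Psi^*=\nu\lceil Z/(M_2\nu)\rceil$. ■

We next describe the points where two penalties cross. A *triple* $(\varphi,\psi,c)$ consists of shifts of $f$ and $g$, in either order, and a rational level $c$. We write $h=\varphi-\psi$ wherever at least one of the two is finite.

**Definition 4.2** A *crossing* of a triple is a point $\xi$ of one of three kinds.

- A *regular crossing* is not a breakpoint, and has $h(\xi)=c$ and $h'(\xi)\ne0$. It is *rising* or *falling* according to the sign of $h'(\xi)$.
- A *release crossing* is the left end of the domain of $\psi$, is interior to the domain of $\varphi$, and has $h(\xi)>c$.
- A *deadline crossing* is the right end of the domain of $\varphi$, is interior to the domain of $\psi$, and has $h(\xi)<c$.

The last two kinds count as rising. A point is *clear* if it is neither a breakpoint of $\varphi$ or $\psi$ nor a solution of $h=c$.

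Call $c$ *generic* if it is not the value of $h$ at a breakpoint, and not the difference of two parallel lines carrying pieces of $\varphi$ and $\psi$. Only finitely many levels are excluded, and at a generic level every solution of $h=c$ is a regular crossing.

Start from a generic level, shift $\varphi$ by $a$, shift $\psi$ by $b$, and raise the level by $e$. For $(a,b,e)$ in a small fixed neighborhood of zero, crossings of the three kinds persist and move by

$$\frac{e+\varphi'(\xi)a-\psi'(\xi)b}{\varphi'(\xi)-\psi'(\xi)},\qquad b,\qquad a,\tag{4.1}$$

respectively. Moreover, every point that is not clear is the value of one of finitely many affine functions of $(a,b,e)$. Each of these describes a breakpoint, or the place where two nonparallel lines differ by the level.

**Lemma 4.1** *At some generic level, $(f,g)$ has crossings $\xi_1<\xi_2<\xi_3$ that are rising, falling and rising. In the convex case, any two of their linear forms (4.1) are independent.*

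**Proof:** Take $t_1,\dots,t_4$ from Definition 1.1, and change $c$ slightly to make it generic. Both functions are finite on $[t_2,t_3]$, so there is a falling crossing $\xi_2\in(t_2,t_3)$. If $g(t_1)$ is finite, or if $h<c$ at the left end of the domain of $g$, there is a rising regular crossing $\xi_1\in(t_1,t_2)$. Otherwise that left end lies in $(t_1,t_2]$ and is a release crossing. The argument for $\xi_3$ is symmetric.

Every form (4.1) equals 1 at $(1,1,0)$, so two dependent forms are equal. The coefficient of $e$ is negative for $\xi_2$, positive for a rising regular crossing, and zero otherwise. The forms $a$ and $b$ also differ. The only remaining possibility is that $\xi_1$ and $\xi_3$ are regular, with $f'(\xi_1)=f'(\xi_3)$ and $g'(\xi_1)=g'(\xi_3)$. Convexity would then make $h$ linear on $[\xi_1,\xi_3]$, contradicting the falling crossing. ■

Reflecting all sites and rows in the origin preserves the cost of a block. Reflection also preserves alternation, with $f$ and $g$ interchanged. We may therefore reflect the two penalties before building a block.

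**Lemma 4.2** *In the convex case, possibly after reflection, one of the following holds.*

*(A) Slopes of both signs occur among the pieces of $f$ and $g$, and one of the two has at least two pieces.*

*(B) A positive slope occurs, and some triple with a generic level has a release crossing $\hat\xi_1$ and a regular crossing $\hat\xi_2$.*

**Proof:** Suppose that both signs occur but each function has only one piece. Then $h$ is linear and decreasing on the common domain. So $\xi_1$ is a release crossing, and (B) holds.

Now suppose that the two signs do not both occur. After reflection no slope is negative. Some slope is positive, because $h(t_2)\ne h(t_3)$. Both domains have a left end, where the value is zero. Shift the functions so that these ends are at the origin, and call the results $f^0$ and $g^0$.

Assume that $f^0$ and $g^0$ agree on their common domain. Then they are restrictions of one convex function. Take any shifts of them, and subtract the one whose domain starts later from the other. The difference is first $-\infty$, then nondecreasing, and finally one fixed infinite value, where some of these stages may be absent. Such a function crosses no level three times, which contradicts alternation.

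Hence, after interchanging names if necessary, $f^0(t)<g^0(t)$ at some $t>0$ interior to both domains. Let $\psi=g^0$, and let $\varphi$ be $f^0$ shifted slightly to the left. Then $h(0)\ge0>h(t)$. At a generic level between these two values, the origin is a release crossing and $(0,t)$ contains a regular crossing. ■

Let $H$ be obtained from the input graph by subdividing each edge twice in the convex case and six times in the finite case. Two subdivisions of an edge increase the independence number by exactly one [Poljak (1974)]. So it suffices to find the independence number of $H$.

Each vertex $k$ of $H$ will receive an *anchor* $z_k$ and a site $\{v_k^0,v_k^1\}$ that contains it. In case (B), it also receives a *companion*, which is a one-point site with anchor $z_{k^*}$. There are no other sites.

**Lemma 4.3** *Distinct anchors and their sites can be chosen in polynomial time with the following properties.*

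*(i) Each edge $kl$ of $H$ has a triple for which $z_k$ and $z_l$ are crossings and all other anchors are clear. It satisfies $h(v_q^0)\le c<h(v_q^1)$ for $q=k,l$.*

*(ii) In case (B), each vertex $k$ has a triple for which $z_k$ is a release crossing, $z_{k^*}$ is a regular crossing, and all other anchors are clear. The value $h(z_k)-c$ lies between two positive constants.*

*The anchors, shifts and levels are $O(1)$, do not depend on $\delta$, and have a common denominator polynomial in $m$.*

**Proof:** Each anchor is a *base point* plus a *displacement* $\epsilon_k\in(0,\eta)$, where $\eta$ is a small constant.

*Convex case.* The original vertices have base point $\xi_1$. The two new vertices of each subdivided edge have base points $\xi_2$ and $\xi_3$. Adjacent vertices then have different base points. By Lemma 4.1, for each edge $kl$ there is a perturbation $(a,b,e)$, given by a fixed linear function of $(\epsilon_k,\epsilon_l)$, that moves the two crossings to $z_k$ and $z_l$. Define $(v_k^0,v_k^1)$ to be

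- $(z_k,z_k+\delta)$ at a rising regular crossing or a deadline crossing,
- $(z_k,z_k-\delta)$ at a falling crossing,
- $(z_k-\delta,z_k)$ at a release crossing.

This gives the inequalities in (i).

In case (B), the base point of $k^*$ is that of $k$ plus $\hat\xi_2-\hat\xi_1$. Translate the triple of Lemma 4.2 onto these two base points and perturb it in the same way. Its two forms are independent, since only one involves $e$.

An anchor $z_q$ can fail to be clear for the triple of two other sites only if one of a constant number of affine equations in the displacements holds. In each of them $\epsilon_q$ has coefficient 1. Coincidence of two anchors is also a nontrivial affine equation. There are $O(m^2)$ equations in all. Choose the displacements one at a time from a grid of $O(m^2)$ points in $(0,\eta)$. At each step, avoid the equations in which the current displacement is the last one with a nonzero coefficient.

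*Finite case.* Let $\zeta_1<\dots<\zeta_L$ be all solutions of $h=c$ at the level of Lemma 4.1. They are alternately rising and falling, and $L\ge3$. We use only perturbations with $a=b$. These move $\zeta_r$ by $a+e/h'(\zeta_r)$ and, when small, create no further solutions. In particular, two consecutive crossings can be moved independently.

Put $\lambda=\zeta_L-\zeta_{L-1}$, $\mu=\zeta_2-\zeta_1$ and $D=\zeta_3-\zeta_1$. The eight vertices along a subdivided edge receive these base points and signs $\omega$:

| Vertex | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Base point | $0$ | $-\lambda$ | $0$ | $D$ | $D+\mu$ | $D$ | $\mu$ | $0$ |
| $\omega$ | $+$ | $-$ | $+$ | $+$ | $-$ | $+$ | $-$ | $+$ |

Set $(v_k^0,v_k^1)=(z_k,z_k+\omega_k\delta)$. The seven edges use, after translation, the pairs of crossings with indices

$$(L,L-1),\ (L-1,L),\ (1,3),\ (1,2),\ (2,1),\ (3,2),\ (2,1).$$

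Vertices 3 and 4 share one displacement, so the third edge needs only a translation. All other displacements are independent. On every edge, $h$ changes in the same direction from $v^0$ to $v^1$ at both ends. Interchanging $\varphi$ and $\psi$ and negating $c$ if necessary gives the inequalities in (i).

The equations to be avoided are nontrivial as before, except possibly for vertex 4 with the second edge and vertex 3 with the fourth edge. In the first of these, vertex 4 lies at distance $D$ to the right of the last solution of $h=c$, so it is not a solution. Its position relative to the two functions is $\zeta_L+D+e/h'(\zeta_L)$, and $e$ is a nonzero multiple of the difference of two independent displacements. Its coincidence with a breakpoint is therefore a nontrivial equation. The other exception is symmetric, using the first solution $\zeta_1$. ■

Because of the common denominator, there is a $\rho>0$ with $1/\rho=O^*(1)$ and the following properties. Distinct anchors are at least $\rho$ apart. For each triple of Lemma 4.3, clear anchors are at least $\rho$ away from all breakpoints. Also, $|h-c|\ge\rho$ at nonregular crossings and at all clear anchors where $h$ is defined. We take $\delta$ much smaller than $\rho/m$.

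Encode a configuration by $s\in\{0,1\}^{V(H)}$, where $s_k=1$ means that $v_k^1$ is selected. We will use a standard fact: among shifts of one convex function $\varphi$, assigning in sorted order is optimal. It follows from

$$\varphi(t-d)+\varphi(t'-d')\le\varphi(t-d')+\varphi(t'-d)\qquad(t\le t',\ d\le d').\tag{4.2}$$

**Lemma 4.4** *For each edge $kl$ of $H$ there is a row whose cost is an affine function of $s$, plus $\kappa s_ks_l$, plus an error. Either $\kappa=\Theta(\delta)$ is positive and the error is zero, or $\rho/2\le\kappa=O(1)$ and the error is $O(\delta)$.*

**Proof:** Use the triple of the edge. Call a site *outer* if $\varphi$ and $\psi$ are both infinite on it, and *inner* otherwise. A point of an inner site is *low* if $h\le c$ there, and *high* otherwise. Every inner site other than $k$ and $l$ is entirely low or entirely high. Let $r-1$ be the number of these that are low.

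The row has $r$ copies of $\varphi$ and enough copies of $\psi$ to fill the inner sites. For each outer site it has a *filler*, namely a shift of $f$ that puts a fixed interior point of one piece on the anchor. Outer sites occur only in the convex case. Only fillers can serve them, so all fillers are used there. By (4.2), their total cost is affine in $s$.

Subtract $c$ from every copy of $\varphi$, which changes the cost by a constant. A selected inner point $t$ then costs

$$\min\{\varphi(t)-c,\ \psi(t)\}\tag{4.3}$$

if it is low and receives $\varphi$, or is high and receives $\psi$. Otherwise it costs $|h(t)-c|$ more. The sum of the terms (4.3) is finite and affine in $s$.

If $s_k\ne s_l$, exactly $r$ selected points are low, and nothing more is paid. If $s_k=s_l=1$, one high point must receive $\varphi$. The extra cost $U$ is the least value of $h-c$ over the selected high points. If $s_k=s_l=0$, the extra cost $V$ is the least value of $c-h$ over the selected low points. The total extra cost is thus

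$$Us_ks_l+V(1-s_k)(1-s_l).$$

If at least one of the two crossings is regular, then $V=0$, and $U$ is $\delta$ times the least $|h'|$ at a regular one. This is the first alternative. Otherwise one is a release crossing and the other is a deadline crossing. Then $U$ and $V$ are at least $\rho/2$ and are $O(1)$, and they vary by $O(\delta)$ with the choices at the other sites. This gives the second alternative, with $\kappa$ the value of $U+V$ for one fixed choice at those sites. ■

The next lemma allows us to adjust the affine part freely.

**Lemma 4.5** *For every rational vector $w$, one can construct a block of $O^*(1)\cdot(1+\|w\|_\infty)/\delta$ rows whose cost is a constant plus $\sum_k w_ks_k$, up to an error $O^*(1)$ that does not depend on $w$.*

**Proof:** Replacing some $s_k$ by $1-s_k$, we may assume that $s_k=1$ selects the right-hand point of its site. The *gradient* of a row with affine cost is its vector of coefficients. We write $w$ as a nonnegative combination of $O(m)$ gradients with entries $O(1)$, using multipliers $O(m\|w\|_\infty/\delta)$. Rounding the multipliers down then gives the block, with error $O(m^2)$. Below, $\mathbf e_k$ is a unit vector and $\mathbf 1$ is the vector of ones.

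*Case (A).* Take a piece of slope $\sigma$, and shift its penalty so that a fixed interior point of the piece falls on each anchor in turn. By (4.2), this row has gradient $\sigma\delta\mathbf 1$. Both signs of $\sigma$ are available.

Next take a breakpoint between slopes $\sigma<\sigma'$ of one penalty, and put it on either point of each site. By (4.2) again, this gives any gradient with entries in $\{\sigma\delta,\sigma'\delta\}$. In particular we obtain

$$\sigma\delta\mathbf 1+(\sigma'-\sigma)\delta\mathbf e_k\qquad\text{and}\qquad\sigma'\delta\mathbf 1-(\sigma'-\sigma)\delta\mathbf e_k.$$

Cancelling the multiples of $\mathbf 1$ yields $\pm\delta\mathbf e_k$, as required.

*Finite case.* Put the leftmost minimizer of $f$ on either point of each site. Assigning each shift to its own site costs $O(m\delta)$. Any other assignment moves some shift to a site further left, at cost $\Omega(\rho)$. So the first assignment is optimal. We obtain all gradients with entries in $\{\sigma\delta,\sigma'\delta\}$, where $\sigma<0\le\sigma'$ are the slopes at that minimizer. The rightmost minimizer gives a positive multiple of $\delta\mathbf 1$ in the same way. We conclude as in case (A).

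*Case (B).* As in case (A), we have a gradient $\sigma\delta\mathbf 1$ with $\sigma>0$. For a vertex $k$, take its triple from Lemma 4.3(ii). Shift both functions by $\delta$ if necessary, so that the release crossing is the right-hand point of site $k$. Adjust $c$ by $O(\delta)$ so that $h(z_{k^*})=c$ still holds.

Form a row as in Lemma 4.4, with $k^*$ in place of $l$. The companion is always low. When site $k$ is also low, the companion can take $\psi$ at no extra cost. So the cost of the row is exactly affine. By (4.3), its gradient is $-\gamma_k\mathbf e_k$ plus a vector with entries $O(\delta)$, where $\gamma_k$ lies between two positive constants.

All entries of $w-2\|w\|_\infty\mathbf 1$ lie between $-3\|w\|_\infty$ and $-\|w\|_\infty$. Since $m\delta$ is small, solving the nearly diagonal linear system expresses this vector as a nonnegative combination of these gradients, with multipliers $O(\|w\|_\infty)$. A multiple of $\sigma\delta\mathbf 1$ supplies the rest. ■

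**Theorem 4.1** *If $f$ and $g$ alternate, and are both convex or both finite everywhere, then Problem 1.1 for $\{f,g\}$ is strongly NP-hard.*

**Proof:** Define

$$Q(s)=\sum_{kl\in E(H)}s_ks_l-\sum_{k\in V(H)}s_k.$$

If $s_k=s_l=1$ on an edge, setting $s_k=0$ does not increase $Q$. So $-\min Q$ is the independence number of $H$.

For each edge, take $\lfloor 1/(\delta\kappa)\rfloor$ copies of its row from Lemma 4.4. Their total cost is an affine function plus $\delta^{-1}\sum_{kl}s_ks_l$, up to an error $O^*(1)$. Indeed, rounding contributes at most $\kappa=O(1)$ per edge, and the errors of Lemma 4.4 contribute $O(1/\rho)$ per edge. The affine function is explicit and has polynomially bounded coefficients. Add a block from Lemma 4.5 that changes its linear part to $-\delta^{-1}\sum_k s_k$.

The resulting block has polynomially many rows, and its cost satisfies

$$\left|\Psi(s)-\Psi(0)-Q(s)/\delta\right|\le R\quad\text{for all } s,$$

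where $R=O^*(1)$. Since this bound does not depend on $\delta$, we may take $1/\delta>2R$. The independence number of $H$ is then the integer nearest to $\delta(\Psi(0)-\Psi^*)$. The value $\Psi(0)$ is found by solving assignment problems, and Proposition 4.1 reduces the computation of $\Psi^*$ to Problem 1.1. ■

Theorems 3.1, 3.2 and 4.1 together give the main result.

**Corollary 4.2** *Let $\mathcal F$ be a family of penalties that are all convex or all finite everywhere. If $\mathcal F$ meets the double-crossing condition, then the LP-relaxation of Problem 2.1 has an integral optimum whenever it is feasible, and Problem 1.1 has a combinatorial polynomial-time algorithm. Otherwise Problem 1.1 is strongly NP-hard, already for a subfamily with at most two members.*

## 5 Standard Penalty Structures

Write $t^+=\max\{t,0\}$.

**Corollary 5.1** *Let $\Gamma$ be a set of pairs of positive rationals, and consider the penalties $\alpha(d-t)^++\beta(t-d)^+$ with $(\alpha,\beta)\in\Gamma$. If $(\alpha-\alpha')(\beta-\beta')\ge0$ for all two pairs in $\Gamma$, then Problem 1.1 is solvable in polynomial time. Otherwise it is strongly NP-hard, even with two weight pairs and $p=1$.*

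**Proof:** We prove tractability more generally for due windows. Let $f$ vanish on an interval and have slopes $-\alpha$ and $\beta$ outside it. Let $g$ be of the same form, with weights $\alpha'\le\alpha$ and $\beta'\le\beta$ and a window at least as long. Then $h=f-g$ is nonincreasing to the left of the window of $f$, and nondecreasing to its right. Within that window $h'=-g'$, which cannot take both signs because the window of $g$ is not shorter. So $h$ first falls and then rises, and it crosses each level at most twice.

Conversely, let $\alpha<\alpha'$ and $\beta>\beta'$. Give $f$ the weights $(\alpha,\beta)$ and due date 1, and give $g$ the weights $(\alpha',\beta')$ and due date 0. Then $h$ tends to $-\infty$ on the left and to $\infty$ on the right, while $h(0)>0>h(1)$. So $f$ and $g$ alternate. Rescaling time makes $p=1$. ■

The earlier integrality results for release dates follow from Theorem 3.1 in a similar way. Suppose that there is at most a common deadline, and that each difference $f_i-f_{i'}$ is monotone where both functions are finite. The difference then consists of an infinite stretch followed by a monotone one, so it crosses each level at most twice. This covers total tardiness, total weighted completion time, and the objectives of Kravchenko and Werner (2009).

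For weighted squared deviations, the differences are polynomials of degree at most two. Theorem 3.1 therefore applies on any finite set of locations.

**Corollary 5.2** *For equal-length jobs on identical parallel machines, with $m$ and $p$ part of the input, each problem in the following table is strongly NP-hard. The weights may be restricted to any two rational values $0<w<w'$.*

| Objective | Constraints | $f(t)$ | $g(t)$ |
|---|---|---|---|
| Total tardiness | Release dates, deadlines | $0$ on $[0,2]$ | $t-1$ on $[1,3]$ |
| Weighted completion time | Release dates, deadlines | $wt$ on $[0,2]$ | $w't$ on $[1,3]$ |
| Weighted tardiness | Release dates | $w'(t-2)^+$ on $[0,\infty)$ | $w(t-1)$ on $[1,\infty)$ |
| Weighted absolute deviation | Release dates | $w'\lvert t-2\rvert$ on $[0,\infty)$ | $w(t-1)$ on $[1,\infty)$ |
| Weighted distance to a due window | None | $w'\operatorname{dist}(t,[0,2])$ | $w\lvert t-1\rvert$ |

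**Proof:** In each line, the shifts of $f$ and $g$ are, up to additive constants, costs of jobs in the stated problem. Both functions are convex. They alternate at $0,1,2,t_4$, where $t_4=3$ in the first two lines and $t_4$ is large in the others. Theorem 4.1 applies. ■

## 6 Conclusions

We classified equal-length scheduling on an arbitrary number of identical machines for convex penalties and for everywhere finite penalties, both piecewise linear and tending to infinity in both directions. When cost curves cross at most twice, one exchange argument gives both the integrality of the time-indexed relaxation and a combinatorial algorithm. A single pair of curves that cross three times suffices to encode Independent Set. Within these classes, unless P = NP, the relaxation already solves every family that can be solved in polynomial time.

Some growth assumption is needed for the hardness result. Nondecreasing costs without release dates give an assignment problem however often they cross [Lawler (1964)]. Our classification does not cover a fixed number of machines, discontinuous penalties, or nonconvex penalties combined with release dates or deadlines, although Theorem 3.1 applies in all these settings. It would also be useful to replace general submodular minimization in Theorem 3.2 by a faster special-purpose method.
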